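# A Counting Proof of the Convergence of Large Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cominetti, Scarsini, Schröder and Stier-Moses proved two limit theorems for congestion games with finitely many resources and types and with convergent demands. If the weights vanish and the costs are continuous, the accumulation points of the expected equilibrium flows are Wardrop equilibria. If unit-weight players participate independently with vanishing probabilities and the costs satisfy a moment condition, the accumulation points are Wardrop equilibria for Poisson-averaged costs. Along convergent subsequences the random flows then tend to independent Poisson variables in total variation. We give a short, self-contained proof of both theorems in full. The simplification lies in the second, where one counting inequality replaces all the Poisson approximation theory, the generating functions and the smoothness estimates of the original proof. The same inequality extends their theorem on Poisson games to unbounded costs that satisfy a moment condition.

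## 1. Introduction

Wardrop's model of traffic [15] replaces a crowd of drivers by a divisible flow. Cominetti, Scarsini, Schröder and Stier-Moses [6] justified this replacement for unsplittable congestion games under two notions of a small player. In a *weighted* game, each player carries little load, and the limit flows are deterministic. In a *Bernoulli* game, each player carries a unit load but is seldom present, and the limit flows are Poisson.

The first theorem comes down to a variance estimate. The second takes more work, because the limit is random and unbounded costs must be averaged against it. Its proof in [6] uses:

- the total variation bounds of Barbour and Hall [2] and of Adell and Lekuona [1];
- two results of Borisov and Ruzankin [4] on unbounded functions;
- a proof that the limit costs are twice differentiable;
- a generating function computation, to obtain independence.

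An example suggests a shorter route. Suppose that each of $n$ players is present with probability $u=d/n$ and picks one of two parallel edges by a fair coin. For $m=k_1+k_2\le n$, the probability that the loads are $(k_1,k_2)$ is

$$
\frac{n(n-1)\cdots(n-m+1)}{k_1!\,k_2!}\Big(\frac u2\Big)^m(1-u)^{n-m}\;\le\;\exp(um)\cdot\exp(-d)\,\frac{(d/2)^{k_1}(d/2)^{k_2}}{k_1!\,k_2!}.
$$

The right side is a product of Poisson probabilities, multiplied by $\exp(um)$. Its total mass tends to one, while the left side has total mass exactly one. Hence this upper bound alone determines the joint limit law. It also supplies the domination needed for unbounded costs. Nothing changes when the players are heterogeneous.

### 1.1. Our Contribution

Throughout, resources and types are finite in number, the demands converge, and the largest weight or participation probability tends to zero.

(a) We prove the Bernoulli theorem [6, Theorem 2] from one inequality, Lemma 2, and dominated convergence for series. Total variation convergence, independence and convergence of expected costs come from the same step. We assume that the limit costs are finite at some point beyond the total demand, which follows from the hypothesis of [6].

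(b) We include the weighted theorem [6, Theorem 1], for continuous costs. Its original proof was already short. Ours is the same argument, condensed, and we claim no novelty for it.

(c) We extend the theorem on Poisson games [6, Theorem 4] from bounded costs to costs whose growth satisfies a Poisson moment condition.

We do not reprove the separate results of [6] on rates of convergence and on the price of anarchy. The tools listed above are also used there for the rates.

### 1.2. Related Literature

Haurie and Marcotte [10] obtained Wardrop equilibria as limits in splittable games, and Milchtaich [12] studied limits of finite crowding games. Koessler, Scarsini and Tomala [11] extended the weighted theorem of [6] to Bayesian games and correlated equilibria, using the same variance estimate for independent strategies. Poisson games are due to Myerson [13]. We know of no proof of the Bernoulli theorem other than the one in [6].

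The probabilistic ingredients have classical roots. The binomial case of Lemma 2 appears among the problems in Feller [8, Chapter VI]. For sums of Bernoulli variables, the two elementary estimates in its proof occur within a two-sided bound of Bobkov, Chistyakov and Götze [3, proof of Lemma 3.2]. Dümbgen and Wellner [7] prove a uniform bound on the ratio to the Poisson probabilities by a longer argument.

Convergence to the Poisson law against unbounded weights is due to Simons and Johnson [14] for binomial laws, and to Chen [5] for unequal probabilities; see also the discussion in [9]. Proposition 1 is a multivariate statement of this kind. What we add is the observation that the crude one-sided bound, written for vectors, suffices for the whole equilibrium theorem. None of the results just mentioned is used in our proofs.

### 1.3. Organization of the Paper

Section 2 defines the games and records the limiting step common to both regimes. Sections 3 and 4 treat weighted and Bernoulli games. Section 5 deals with Poisson games, and Section 6 concludes.

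## 2. Congestion Games: Definitions and Notations

Fix a finite set $\mathcal E$ of resources and a finite set $\mathcal T$ of types. Type $t$ has a nonempty strategy set $\mathcal S_t\subseteq2^{\mathcal E}$. Write $\mathcal A=\{(t,s):t\in\mathcal T,\ s\in\mathcal S_t\}$ and $\mathbb N=\{0,1,2,\dots\}$.

### 2.1. Nonatomic Congestion Games

Let $d_t\ge0$ be the demand of type $t$, and let $d_{\rm tot}=\sum_td_t$. A flow-load pair $(y,x)$ is *feasible* if

$$
y_{t,s}\ge0,\qquad \sum_{s\in\mathcal S_t}y_{t,s}=d_t,\qquad x_e=\sum_{(t,s):\,e\in s}y_{t,s}. \tag{1}
$$

In particular, $x_e\le d_{\rm tot}$. A feasible pair is a *Wardrop equilibrium* for costs $\gamma_e:[0,d_{\rm tot}]\to\mathbb R_+$ if, for all $t$ and all $s,s'\in\mathcal S_t$,

$$
y_{t,s}>0\ \Longrightarrow\ \sum_{e\in s}\gamma_e(x_e)\le\sum_{e\in s'}\gamma_e(x_e). \tag{2}
$$

We recall why the equilibrium loads are unique when every $\gamma_e$ is strictly increasing. If $(y,x)$ and $(y',x')$ are equilibria, then $\sum_e\gamma_e(x_e)(x'_e-x_e)\ge0$, because $y$ uses only the cheapest strategies at the loads $x$. Adding the symmetric inequality gives $\sum_e(\gamma_e(x_e)-\gamma_e(x'_e))(x_e-x'_e)\le0$, so $x=x'$.

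### 2.2. Weighted Congestion Games

The costs $c_e:\mathbb R_+\to\mathbb R_+$ are continuous and weakly increasing. Each of finitely many players $i$ has a type $t_i$ and a weight $w_i\ge0$, and independently draws a strategy $S_i\in\mathcal S_{t_i}$ with law $\sigma_i$. The demands are $d_t=\sum_{i:t_i=t}w_i$, and the random flows and loads are

$$
Y_{t,s}=\sum_{i:\,t_i=t}w_i\mathbf 1_{\{S_i=s\}},\qquad X_e=\sum_iw_i\mathbf 1_{\{e\in S_i\}}. \tag{3}
$$

The expected cost to player $i$ of using $e$ is

$$
K_{i,e}=\mathsf E[c_e(X_{i,e})],\qquad X_{i,e}=w_i+\sum_{j\ne i}w_j\mathbf 1_{\{e\in S_j\}}.
$$

The profile $\sigma$ is an *equilibrium* (mixed Nash) if, for all $i$ and all $s,s'\in\mathcal S_{t_i}$,

$$
\sigma_i(s)>0\ \Longrightarrow\ \sum_{e\in s}K_{i,e}\le\sum_{e\in s'}K_{i,e}. \tag{4}
$$

### 2.3. Bernoulli Congestion Games

The costs $c_e:\{1,2,\dots\}\to\mathbb R_+$ are weakly increasing. Player $i$ is active when $U_i=1$, where $U_i\sim\mathrm{Bernoulli}(u_i)$ and all the variables $U_i,S_i$ are independent. The demands are $d_t=\sum_{i:t_i=t}u_i$, and the flows and loads are given by (3) with $U_i$ in place of $w_i$. An *equilibrium* (Bayesian Nash) is defined by (4), now with

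$$
K_{i,e}=\mathsf E[c_e(1+Z_{i,e})],\qquad Z_{i,e}=\sum_{j\ne i}U_j\mathbf 1_{\{e\in S_j\}}.
$$

### 2.4. Sequences of Games

We consider sequences of games of one kind, with fixed resources, types, strategy sets and costs. A superscript $n$ marks the $n$th game. We always assume that

$$
d^n_t\to d_t\quad\text{for every }t\in\mathcal T, \tag{5}
$$

and from now on $d_{\rm tot}$ refers to the limit demands. The assumption in [6] that the number of players diverges will not be needed.

Given an equilibrium $\sigma^n$ of each game, put $(y^n,x^n)=\mathsf E(Y^n,X^n)$. This pair satisfies (1) for the demands $d^n$. Hence the sequence is bounded, and its accumulation points are feasible for $d$. The next lemma is the closing step of both proofs in [6].

**Lemma 1.** *Suppose that $(y^n,x^n)\to(\hat y,\hat x)$. Suppose also that $K^n_{i^n,e}\to\gamma_e(\hat x_e)$ for every $e$ and every choice of a player $i^n$ in the $n$th game. Then $(\hat y,\hat x)$ is a Wardrop equilibrium for the demands $d$ and the costs $\gamma_e$.*

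*Proof.* If $\hat y_{t,s}>0$, then $y^n_{t,s}>0$ for large $n$, so some player $i^n$ of type $t$ plays $s$ with positive probability. Letting $n\to\infty$ in her inequality (4) gives (2). ∎

## 3. Convergence of Weighted Congestion Games

**Theorem 1** ([6, Theorem 1]). *Consider weighted games satisfying (5) and $w^n:=\max_iw^n_i\to0$, with arbitrary equilibria $\sigma^n$. The sequence $(y^n,x^n)$ is bounded, and each accumulation point $(\hat y,\hat x)$ is a Wardrop equilibrium for the demands $d$ and the costs $c_e$. Along any subsequence converging to $(\hat y,\hat x)$, the pair $(Y^n,X^n)$ converges to $(\hat y,\hat x)$ in $L^2$, and hence in distribution.*

*Proof.* Boundedness was noted in Section 2.4. Pass to a convergent subsequence and choose any players $i^n$. Each of $Y^n_{t,s}$, $X^n_e$ and $X^n_{i^n,e}$ is a sum of independent terms, with the term of player $j$ lying in $[0,w^n_j]$. Each therefore has variance at most

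$$
\sum_j(w^n_j)^2\le w^nd^n_{\rm tot}\to0.
$$

Since $|X^n_{i^n,e}-X^n_e|\le w^n$, their means tend to $\hat y_{t,s}$, $\hat x_e$ and $\hat x_e$, respectively. So they converge to these constants in $L^2$. The variables $X^n_{i^n,e}$ are uniformly bounded and $c_e$ is continuous, so $K^n_{i^n,e}\to c_e(\hat x_e)$. Apply Lemma 1. ∎

**Corollary 1.** *If, in addition, every $c_e$ is strictly increasing, then the whole sequence $X^n$ converges in distribution to the unique Wardrop load vector.*

*Proof.* The Wardrop loads $\hat x$ are unique by Section 2.1. By Theorem 1, every subsequence has a further subsequence along which $X^n$ converges to $\hat x$. ∎

## 4. Convergence of Bernoulli Congestion Games

Let $A$ be a finite set of labels. For $k\in\mathbb N^A$ and $\lambda\in\mathbb R_+^A$, write

$$
|k|=\sum_ak_a,\qquad|\lambda|=\sum_a\lambda_a,\qquad k!=\prod_ak_a!,\qquad\lambda^k=\prod_a\lambda_a^{k_a},
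$$

with $0^0=1$. Then $\pi_\lambda(k)=\exp(-|\lambda|)\,\lambda^k/k!$ is the joint law of independent Poisson variables with means $\lambda_a$.

Consider finitely many independent trials. Trial $i$ produces the label $a$ with probability $p_{i,a}$, and produces nothing with probability $1-p_i$, where $p_i=\sum_ap_{i,a}$. The *count vector* $N\in\mathbb N^A$ records how many times each label is produced. Its mean $\lambda$ has coordinates $\lambda_a=\sum_ip_{i,a}$.

**Lemma 2.** *If $p_i\le u$ for all $i$, then*

$$
\mathsf P(N=k)\le\exp(u|k|)\,\pi_\lambda(k)\qquad\text{for all }k\in\mathbb N^A. \tag{6}
$$

*Proof.* Let $m=|k|$, and fix a list $a_1,\dots,a_m$ that contains each label $a$ exactly $k_a$ times. When $N=k$, there are exactly $k!$ ways to order the productive trials as $i_1,\dots,i_m$ so that $i_j$ produces $a_j$ for each $j$. Hence

$$
k!\,\mathsf P(N=k)=\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{j=1}^mp_{i_j,a_j}\prod_{i\notin\{i_1,\dots,i_m\}}(1-p_i).
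$$

Since $1-p\le\exp(-p)$ and $\sum_ip_i=|\lambda|$, the last product is at most $\exp(um-|\lambda|)$. Once the word "distinct" is dropped, the remaining sum factors as $\prod_j\lambda_{a_j}=\lambda^k$. ∎

**Proposition 1.** *Let $N^n$ be count vectors on a fixed label set, with $p_i^n\le u^n\to0$ for all trials and with means $\lambda^n\to\lambda$. Let $N$ have law $\pi_\lambda$. Then $N^n\to N$ in total variation. Moreover, $\mathsf E[h(N^n)]\to\mathsf E[h(N)]$ for every $h:\mathbb N^A\to\mathbb R$ such that*

$$
\sum_k|h(k)|\frac{z^k}{k!}<\infty\quad\text{for some }z\text{ with }z_a>\lambda_a\text{ for all }a. \tag{7}
$$

*Proof.* Let $q^n(k)$ be the right side of (6) for $N^n$. Then

$$
q^n(k)\to\pi_\lambda(k),\qquad\sum_kq^n(k)=\exp\big((\exp(u^n)-1)\,|\lambda^n|\big)\to1.
$$

The differences $q^n(k)-\mathsf P(N^n=k)$ are nonnegative and their sum tends to zero, so each of them tends to zero. Thus $\mathsf P(N^n=k)\to\pi_\lambda(k)$ for every $k$.

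For large $n$ we have $\exp(u^n)\lambda^n_a\le z_a$ for all $a$. By (6), both $\mathsf P(N^n=k)$ and $\pi_\lambda(k)$ are then at most $z^k/k!$. Dominated convergence gives

$$
\sum_k|h(k)|\,\big|\mathsf P(N^n=k)-\pi_\lambda(k)\big|\to0.
$$

This proves the second claim. The function $h\equiv1$ satisfies (7), and this case is the first claim. ∎

The costs of the limit game are

$$
\breve c_e(x)=\mathsf E[c_e(1+V)]=\exp(-x)\sum_{k\ge0}c_e(1+k)\frac{x^k}{k!},\qquad V\sim\mathrm{Poisson}(x).
$$

We assume that

$$
\text{there is }D>d_{\rm tot}\text{ such that }\breve c_e(D)<\infty\text{ for all }e. \tag{8}
$$

The costs $\breve c_e$ are then finite on $[0,D]$.

The hypothesis in [6] is stated differently. It asks that $\mathsf E|\Delta^2c_e(1+V)|$ be finite for all $e$, where $V\sim\mathrm{Poisson}(D)$ for some $D>d_{\rm tot}$ and $\Delta h(k)=h(k+1)-h(k)$. The next lemma shows that we lose no generality.

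**Lemma 3.** *The hypothesis of [6] implies (8).*

*Proof.* For $h:\mathbb N\to\mathbb R$, put $\|h\|=\sum_k|h(k)|D^k/k!$. We have $|h(k)|\le|h(0)|+\sum_{j<k}|\Delta h(j)|$. Also $\sum_{k>j}D^k/k!\le\exp(D)\,D^j/j!$, because $k!\ge j!\,(k-j)!$. Therefore

$$
\|h\|\le\exp(D)\big(|h(0)|+\|\Delta h\|\big).
$$

Applying this twice shows that $\|\Delta^2h\|<\infty$ implies $\|h\|<\infty$. Take $h(k)=c_e(1+k)$. ∎

**Theorem 2** ([6, Theorem 2]). *Consider Bernoulli games satisfying (5), (8) and $u^n:=\max_iu^n_i\to0$, with arbitrary equilibria $\sigma^n$. The sequence $(y^n,x^n)$ is bounded, and each accumulation point $(\hat y,\hat x)$ is a Wardrop equilibrium for the demands $d$ and the costs $\breve c_e$. Along any subsequence converging to $(\hat y,\hat x)$:*

- *the vector $Y^n$ converges in total variation to a vector of independent variables $Y_{t,s}\sim\mathrm{Poisson}(\hat y_{t,s})$;*
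- *each load $X^n_e$ converges in total variation to $\mathrm{Poisson}(\hat x_e)$.*

*Proof.* Boundedness was noted in Section 2.4. Pass to a convergent subsequence. We apply Proposition 1 three times, with the players as trials.

First let an active player $i$ produce the label $(t_i,S_i)\in\mathcal A$. The count vector is $Y^n$, and its mean tends to $\hat y$. This gives the limit of $Y^n$, including independence.

Next fix $e$ and use a single label, produced by each active player who uses $e$. The count is $X^n_e$, and its mean tends to $\hat x_e$. This gives the limit of $X^n_e$.

Finally, delete an arbitrary player $i^n$ from these last trials. The count becomes $Z^n_{i^n,e}$. Its mean is within $u^n$ of $x^n_e$, so it still tends to $\hat x_e\le d_{\rm tot}<D$. By (8), condition (7) holds with $h(k)=c_e(1+k)$ and $z=D$. Hence $K^n_{i^n,e}\to\breve c_e(\hat x_e)$, and Lemma 1 completes the proof. ∎

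**Corollary 2.** *If, in addition, no $c_e$ is constant, then every $\breve c_e$ is strictly increasing on $[0,D]$ and the Wardrop loads $\hat x$ are unique. Along the whole sequence, $X^n_e$ converges in total variation to $\mathrm{Poisson}(\hat x_e)$.*

*Proof.* For $0\le x<x'\le D$, take independent variables $V\sim\mathrm{Poisson}(x)$ and $W\sim\mathrm{Poisson}(x'-x)$. Then $c_e(1+V+W)\ge c_e(1+V)$. Choose $m$ with $c_e(1+m)>c_e(1)$. The inequality is strict on the event $\{V=0,\,W=m\}$, which has positive probability. So $\breve c_e(x')>\breve c_e(x)$. Conclude as in Corollary 1. ∎

**Remark 1.** Theorem 2 remains true if (8) is weakened to $\breve c_e(d_{\rm tot})<\infty$ for all $e$. This says only that the limit costs are finite on $[0,d_{\rm tot}]$.

Indeed, the total variation limits of $Y^n$, $X^n_e$ and $Z^n_{i^n,e}$ do not involve the costs. Let $\hat y_{t,s}>0$ and $s'\in\mathcal S_t$, choose $i^n$ as in Lemma 1, and cancel the resources of $s\cap s'$ in (4).

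- For $e\in s\setminus s'$, Fatou's lemma gives $\liminf K^n_{i^n,e}\ge\breve c_e(\hat x_e)$.
- For $e\in s'\setminus s$, we have $\hat x_e\le d_{\rm tot}-\hat y_{t,s}<d_{\rm tot}$. So Proposition 1 with $z=d_{\rm tot}$ gives $K^n_{i^n,e}\to\breve c_e(\hat x_e)$.

Passing to the limit and adding the finite sum $\sum_{e\in s\cap s'}\breve c_e(\hat x_e)$ to both sides yields (2).

## 5. Poisson Games

The argument does not need costs that are additive over resources. Keep the Bernoulli players, and let the $\mathcal S_t$ be arbitrary nonempty finite sets. A player of type $t$ who chooses $s$ now pays $C(k;t,s)\in\mathbb R$, where $k\in\mathbb N^{\mathcal A}$ counts the other active players by type and strategy. Write $Y^{-i}$ for this random count vector. In equilibrium, player $i$ uses only strategies that minimize $\mathsf E[C(Y^{-i};t_i,s)]$.

Myerson's *Poisson game* [13] with means $d_t>0$ assigns one mixed strategy $\sigma_t$ to each type. A player faces a count vector $Y$ whose coordinates are independent, with $Y_{t,s}\sim\mathrm{Poisson}(d_t\sigma_t(s))$. The profile is an equilibrium if each $\sigma_t$ is supported on minimizers of $\mathsf E[C(Y;t,s)]$.

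Let $g(m)$ be the maximum of $|C(k;t,s)|$ over $|k|=m$ and $(t,s)\in\mathcal A$.

**Theorem 3.** *Assume (5) with every $d_t>0$, assume $u^n\to0$, and suppose that*

$$
\sum_{m\ge0}g(m)\frac{D^m}{m!}<\infty\quad\text{for some }D>d_{\rm tot}. \tag{9}
$$

*For any sequence of equilibria, the expected flows $y^n$ are bounded. Each accumulation point $\hat y$ defines an equilibrium $\hat\sigma_t(s)=\hat y_{t,s}/d_t$ of the Poisson game.*

*Proof.* Boundedness follows from $\sum_sy^n_{t,s}=d^n_t\to d_t$. Pass to a subsequence with $y^n\to\hat y$. Since $|\hat y|=d_{\rm tot}<D$, we can choose $z$ with $|z|=D$ and $z_a>\hat y_a$ for all $a\in\mathcal A$. The multinomial theorem gives $\sum_{|k|=m}z^k/k!=D^m/m!$. So by (9), every $C(\cdot\,;t,s)$ satisfies (7).

If $\hat y_{t,s}>0$, then for large $n$ some player $i^n$ of type $t$ uses $s$. The count vectors $Y^{-i^n,n}$ have means tending to $\hat y$. By Proposition 1, her equilibrium inequalities converge to

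$$
\mathsf E[C(Y;t,s)]\le\mathsf E[C(Y;t,s')]\qquad(s'\in\mathcal S_t),
$$

where $Y$ has law $\pi_{\hat y}$. ∎

Bounded costs satisfy (9), which gives [6, Theorem 4]. Congestion costs under (8) also satisfy it, since $g(m)\le\sum_ec_e(1+m)$. Theorem 3 therefore covers both classes of costs, which are treated separately in [6].

## 6. Conclusions and Perspectives

The Bernoulli limit theorem needs only an upper bound on the law of the flows. The total mass of that bound identifies the limit, and its decay controls the expected costs. Deleting a player leaves a population of the same kind, so the equilibrium inequalities pass to the limit without any further estimate.

Inequality (6) is not sharp, and we have not used it to recover the explicit approximation bounds of [6, Section 6]. For those, the finer estimates of [2] and [4] keep their role.
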